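\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\share}{\mathsf{share}}
\newcommand{\best}{\mathsf{top}}
\newcommand{\Alg}{\textsf{Poison-Hubs}}

\title{Optimal $k$-NN Poisoning in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many label flips it takes to control $k$-nearest neighbor classification on $n$ random points with independent features, for every dimension $d$ and every $k$. For $d\gg\log n$ equally scaled features of kurtosis $\kappa$, the answer is $k(n/k)^{4/(\kappa+3)+o(1)}$. For Gaussian features and fixed $k$ this is $n^{2/3+o(1)}$, and noise too weak to affect accuracy is enough to bring the threshold down to this level. For fixed $k$, provided that neighbors have similar label distributions, we also compute an $o(n)$-additive approximation of the optimal poison on such data, for every budget, in $O(dn^2)$ time.
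\end{abstract}

\section{Introduction}
The robustness of a learning method is measured by the damage that an adversary of limited means can do to it. In a label poisoning attack, the adversary sees the training set and changes at most $m$ labels. An experiment with one attack bounds the possible damage only from below. To know how robust a classifier is, one needs an attack that is provably close to the best one.

Ihara Centurion et al.~\cite{source} posed this optimization problem for $k$-nearest neighbor classification ($k$-NN). For $n$ points in $\mathbb{R}^d$, they proposed an algorithm with additive error $\eps n$ and a stated running time of $n\cdot2^{2^{O(d+k/\eps)}}$.

\paragraph{Why study optimal poisons in high dimensions?}
This bound stops being polynomial at about $d=\log\log n$, while nearest neighbors are routinely used with $d\gg\log n$. The method of \cite{source} splits the data into small clusters that barely interact, and it needs low dimension to find them. Two questions are left open for high-dimensional data. How much damage does the optimal poison do, and can it be found efficiently? We address both for random data with independent features.

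\subsection{Hubs and the Robustness of $k$-Nearest Neighbors}
Majority voting is often cited as a reason to trust $k$-NN under poisoning \cite{source,jia}. In fixed dimension there is a good basis for this. A point is among the $k$ nearest neighbors of only $O(k)$ other points \cite{stone}, so $o(n)$ flips alter a vanishing fraction of the votes.

In high dimension some points, called \emph{hubs}, vote far more often than others \cite{nrt,rni}. We show that a polynomially small fraction of the data casts nearly all votes. We also show that doubling the number of hubs under the adversary's control always gains only a vanishing fraction of the votes. The first fact makes $k$-NN fragile, and the second makes optimal poisoning tractable.

\subsection{Our Results}
\paragraph{The data.}
Fix $A\geq1$. We call a distribution $\mu$ \emph{$A$-regular} if, up to a rigid motion, it is the law of
\[
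(\sqrt{\lambda_0}\,\xi_0,\sqrt{\lambda_1}\,\xi_1,\ldots,\sqrt{\lambda_d}\,\xi_d),\qquad d\geq1,\quad\lambda_0\geq0,\quad\lambda_1,\ldots,\lambda_d>0,
\]
where the \emph{blocks} $\xi_i$ are independent, $\xi_0$ has dimension at most $A$, and the other blocks are scalars. Each block has mean zero and a density bounded by $A$, and satisfies $\E|\xi_i|^2=1$ and $\E|\xi_i|^{24}\leq A$. The laws of the blocks may differ, and the scales $\lambda_i$ are arbitrary. The optional block $\xi_0$ can carry a low-dimensional signal with dependent coordinates. For an absolute constant $A$, the class contains all Gaussians and all products of log-concave densities on the line.

The training set $X$ consists of $n$ independent samples from $\mu$. The test set $Q$, of size $N$, is either $X$ itself or a set of $N\geq n$ further samples. These correspond to the two settings of \cite{source}. Every point has a label $y\in\{-1,1\}$.

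Let $k<n$. A \emph{vote} is a pair $(q,x)$ where $q\in Q$ and $x$ is one of the $k$ nearest neighbors of $q$ in $X\setminus\{q\}$; we say that $x$ casts it. Predictions are made by majority, and $k$ is odd whenever we speak of them. An \emph{$m$-poison} flips at most $m$ training labels. Its \emph{corruption} is the number of $q\in Q$ whose prediction then differs from the original label $y(q)$, and $\OPT_m$ is the largest such corruption. Let $\share(S)$ be the fraction of the $kN$ votes cast by points of $S$, and let $\best(m)=\max_{|S|\leq m}\share(S)$.

\paragraph{The threshold.}
For $\beta>0$, draw $q$ from $\mu$, and then draw $x$ from $\mu$ reweighted by $e^{-\beta|x-q|^2/2}$. Let $P_\beta$ be the law of $(q,x)$ and $\nu_\beta$ the law of $x$. Define the relative entropies
\[
R(\beta)=\KL(P_\beta\,\|\,\mu\times\mu),\qquad D(\beta)=\KL(\nu_\beta\,\|\,\mu).
\]
The function $R$ increases continuously from $0$ to $\infty$. We fix $\beta$ by $R(\beta)=\log(n/k)$, and set
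\[
D=D(\beta),\qquad M=ne^{-D},\qquad\Delta=\sum_{i\geq1:\ \beta\lambda_i\leq A}(\beta\lambda_i)^2 .
\]
Equivalently, $\log(M/k)$ is the mutual information of $q$ and $x$. The number $\Delta$ is the effective dimension of the features that a sample of this size does not resolve.

Our algorithm, \Alg, relabels the $m$ points that cast the most votes. It runs in time $O(dnN)$ and knows nothing about $\mu$. The first theorem holds for all $d$, $n$ and $k$.

\begin{theorem}\label{thm:threshold}
For all $A$ and $\eps>0$ there is $C$ such that the following holds for every $A$-regular $\mu$ and all labels. Let $\eta$ be the expected fraction of votes $(q,x)$ with $y(x)\neq y(q)$.
\begin{description}
\item{(1)} If $m\geq Me^{C\sqrt{D+1}}$, then $\E\,\best(m)\geq1-\eps$, and \Alg{} has expected corruption at least $(1-2\eps-2\eta)N$.
\item{(2)} If $m\leq Me^{-C\sqrt{D+1}}$, then $\E\,\best(m)\leq\eps$, and
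\[
\E\,\OPT_m\leq\min\{(2\eps+2\eta)N,\ \E\,\OPT_0+k\eps N\}.
\]
\end{description}
\end{theorem}

The second theorem covers every budget, including those near $M$, and it handles noisy labels. Let $f:X\cup Q\to[-1,1]$ be such that, given the points, the training labels and $f$, the test labels are independent with means $f(q)$. One can always take $f=y$. With a separate test set and i.i.d.\ labeled examples, one can also take the regression function. Let $\omega$ be the expected average of $|f(q)-f(x)|$ over all votes. This is the usual bias term in the analysis of $k$-NN \cite{stone}.

\begin{theorem}\label{thm:opt}
For all $A$, $k$ and $\eps>0$ there is $C$ such that, if $\mu$ is $A$-regular and $\Delta\geq C$, then for every $m$, \Alg{} computes an $m$-poison with expected corruption at least
\[
\E\,\OPT_m-(\eps+k\omega)N .
\]
\end{theorem}

The adversary does not need to know $k$. Below, subscripts indicate the number of neighbors.

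\begin{theorem}\label{thm:allk}
For all $A$ and $\eps>0$ there is $C$ such that the following holds. Let $\mu$ be $A$-regular, let $n\geq3$ and $k_1<n$, and suppose that $\Delta\geq C(1+\log\log n)^2$ for every $k\leq k_1$. Given $m\geq\log^2n$, one can compute in polynomial time a single set $H^*$ of at most $m$ points such that $\E\,\share_k(H^*)\geq\E\,\best_k(m)-\eps$ for every $k\leq k_1$.
\end{theorem}

In the standard models the threshold is an explicit power of $n/k$.

\begin{corollary}\label{cor:exponents}
Fix $A$, and let $L=\log(n/k)$.
\begin{description}
\item{(1)} Let $\Lambda=\sum_{i\geq1}\lambda_i^2$ and $\kappa=\Lambda^{-1}\sum_{i\geq1}\lambda_i^2\,\E\xi_i^4$. If $L\to\infty$, $\max_{i\geq1}\lambda_i^2=o(\Lambda/L)$ and $\lambda_0^2\leq\Lambda e^{o(L)}$, then $\Delta=\Theta(L)$ and
\[
M=k(n/k)^{4/(\kappa+3)+o(1)}.
\]
\item{(2)} Every Gaussian satisfies $M\geq k^{1/3}n^{2/3}$.
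\item{(3)} Consider the Gaussian with covariance eigenvalues $i^{-\alpha}$, $1\leq i\leq d$, for a fixed $\alpha>1/2$. If $L\to\infty$ and $d/L\to\infty$, then $\Delta=\Theta(L)$ and $M=k(n/k)^{\theta(\alpha)+o(1)}$, where
\[
\theta(\alpha)=\frac{2\cos(\pi/(3\alpha))-1}{1-\alpha^{-2}}\quad(\alpha\neq1),\qquad\theta(1)=\frac{\pi}{\sqrt{12}}.
\]
\end{description}
\end{corollary}

The exponent in (1) is $5/6$ for uniform features, $2/3$ for Gaussian features and $1/3$ for exponential features. These thresholds occur even when $k$-NN is nearly perfect on clean data.

\begin{corollary}\label{cor:noise}
Fix $k$ and the law of $\xi_0$, let $\lambda_0=1$, and let the label be a fixed, almost everywhere continuous function of $\xi_0$. Let $\xi_1,\ldots,\xi_d$ have a fixed common law with $\E\xi_i^4=\kappa$, and let $\lambda_i=\tau/\sqrt d$. Suppose that $d/\log n\to\infty$, $\tau\to0$ and $\tau=n^{-o(1)}$ as $n\to\infty$. Then, in expectation and for every fixed $\delta>0$:
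\begin{description}
\item{(1)} $\OPT_m=o(N)$ for $m\leq n^{4/(\kappa+3)-\delta}$, and $\OPT_m=(1-o(1))N$ for $m\geq n^{4/(\kappa+3)+\delta}$.
\item{(2)} \Alg{} has corruption $\OPT_m-o(N)$, uniformly in $m$.
\end{description}
\end{corollary}

\subsection{Related Work}
Vartanian, Rosenbaum and Alfeld \cite{vra} prove that optimal insertion attacks on $k$-NN are NP-hard, and Jia et al.~\cite{jia} certify predictions from their vote margins. These results, like those of \cite{source}, concern arbitrary data, whereas ours concern random data. We know of no earlier polynomial-time label attack on $k$-NN that is provably nearly optimal in high dimension.

Newman, Rinott and Tversky \cite{nrt,nr} showed, for i.i.d.\ coordinates and suitable iterated limits, that a typical point is nobody's nearest neighbor. Radovanovi\'c et al.~\cite{rni} studied the effect of hubs on learning. The idea of corrupting their labels is not new: Toma\v sev and Buza \cite{tb} experiment with label noise proportional to hubness. Attacks on retrieval systems insert artificial hubs \cite{advhub,blackhole}. Our contributions are the threshold and the proof of near-optimality.

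The closest mathematical work is in source coding. The measure $P_\beta$ is standard in the analysis of random codebooks. Zamir \cite{zamir} and Kontoyiannis and Zamir \cite{kz} relate the entropy of the index of the first matching codeword to a mutual information, and our $D$ is the analogue of their entropy-coding gain. Their codebooks have identically distributed coordinates, the index is exponential in $d$, and the estimates hold up to factors $e^{o(d)}$. Such estimates do not cover $d\gg\log n$, and our proof of Theorem~\ref{thm:opt} uses estimates up to constant factors. We obtain these with a change-of-measure device that goes back to Bahadur and Rao \cite{br} (see also \cite[Lemma 47]{ppv}), applied once given the test point and once given the training point. The bound on $h$ in Lemma~\ref{lem:upper} is the covering argument of kernel regression \cite{dw}.

\subsection{Notation}
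We write $|\cdot|$ for the Euclidean norm, and logarithms are natural. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $A$ and on the accuracy parameter, $\eps$ or $\delta$, of the statement being proved. Dropping the subscript $\beta$, we write
\[
Z(q)=\int e^{-\beta|x-q|^2/2}d\mu(x),\quad\iota(q,x)=-\tfrac\beta2|x-q|^2-\log Z(q),\quad h(x)=\int e^{\iota(q,x)}d\mu(q).
\]
Thus $dP=e^\iota\,d(\mu\times\mu)$, $d\nu=h\,d\mu$, $R=\E_P\iota$ and $D=\E_P\log h\leq R$. Under $P$, the conditional law of $q$ given $x$ is $e^{\iota}d\mu(q)/h(x)$.

We use the Berry--Esseen theorem in the following form. If independent random variables have total variance $\sigma^2$, and their third absolute central moments sum to $\gamma$, then the distribution function of their sum is uniformly within $C\gamma/\sigma^3$ of the normal one with the same mean and variance.

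\subsection{Organization}
Section~\ref{sec:gibbs} analyzes $P$ and uses it to construct balls that enclose the nearest neighbors. Section~\ref{sec:poison} presents the algorithm and proves the results above. Section~\ref{sec:conclusion} lists what remains open.

\section{Random neighbors in product spaces}\label{sec:gibbs}
The aim of this section is to bound, by a constant multiple of $h(x)$, the rate at which a training point $x$ votes. Expectations and variances are taken under $P$ unless marked otherwise.

Under $P$ the blocks of $(q,x)$ are independent, and each of $\iota$, $\log h$, $R$ and $D$ is a sum over blocks. The first three lemmas concern a single block, of dimension $r$ and scale $\lambda>0$. In them, $\mu,P,Z,\iota,h,R,D$ refer to that block, $(q,x)=\sqrt\lambda\,(g,\xi)$, and we work in the variables $(g,\xi)$. Put
\[
s=\beta\lambda,\qquad v=\min(1,s)^2,\qquad W=s|\xi-g|^2/2 .
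\]
We will use the function $\varphi(t)=te^t-e^t+1=\int_0^tue^u\,du$. It satisfies $R=\E_{\mu\times\mu}\varphi(\iota)$ and $D=\E_\mu\varphi(\log h)$. Moreover,
\begin{equation}\label{eq:phi}
\varphi(t)\text{ lies between }t^2/2\text{ and }e^tt^2/2,\text{ which differ by at most }|t|^3\max(1,e^t).
\end{equation}

\begin{lemma}\label{lem:upper}
Every block satisfies the following.
\begin{description}
\item{(1)} $\E|\iota-R|^j\leq Cv$ for $2\leq j\leq6$.
\item{(2)} If $s\leq1$, then $R\leq Cs^2$. If $s\geq1$, then $\E W\leq C$ and $|R-\frac r2\log s|\leq C$.
\item{(3)} $h\leq C$, $D\leq Cv$, and $\E|\log h|^j\leq CD$ for $j=2,3$.
\end{description}
\end{lemma}

\begin{proof}
Suppose first that $s\leq1$. Since $W\geq0$, Jensen's inequality and $e^{-W}\leq1-W+W^2/2$ give
\[
-\int W\,d\mu(\xi)\leq\log Z(g)\leq-\int W\,d\mu(\xi)+\frac12\int W^2d\mu(\xi).
\]
Here $\int W\,d\mu(\xi)=s(1+|g|^2)/2$. With $U=\langle\xi,g\rangle-(|\xi|^2-1)/2$, we obtain
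\begin{equation}\label{eq:expand}
0\leq sU-\iota\leq Cs^2(1+|g|^4).
\end{equation}
Given $g$, reweighting by a decreasing function of $|\xi-g|$ cannot increase the moments of $|\xi-g|$. So $g$ and $\xi$ have bounded $24$th moments under both $\mu\times\mu$ and $P$. By \eqref{eq:expand}, $\|\iota\|_6\leq Cs$ under both measures. Together with \eqref{eq:phi}, this proves (1) and (2) for $s\leq1$.

For any $s$, put $\bar s=\max(1,s)$ and $z(g)=\bar s^{r/2}Z(g)$. The density bound gives $z\leq C$. Partition $\mathbb{R}^r$ into cubes of diameter $\bar s^{-1/2}$. If $g$ lies in the cube $K$, then $Z(g)\geq e^{-1/2}\mu(K)$. At most $CT^r\bar s^{r/2}$ cubes meet the ball of radius $T\geq1$ around the origin. Hence $\mu(z\leq a)\leq CaT^r+T^{-2}$, and taking $T=a^{-1/(r+2)}$ gives
\begin{equation}\label{eq:ztail}
\mu(z\leq a)\leq Ca^{2/(r+2)}\qquad(0<a<1).
\end{equation}
Now let $s\geq1$. The density bound gives $\Pr[W\geq t\mid g]\leq Ce^{-t/2}/z(g)$, and so
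\[
\Pr[W\geq t]\leq\mu(z\leq e^{-t/4})+Ce^{-t/4}.
\]
Thus $W$ and $|\log z|$ have exponential tails. Since $\iota=\frac r2\log s-W-\log z$, parts (1) and (2) follow.

For (3), use cubes $K$ of diameter $s^{-1/2}$. Again $Z\geq e^{-1/2}\mu(K)$ on $K$, so
\begin{equation}\label{eq:cubes}
h(\xi)=\sum_K\int_K\frac{e^{-W}}{Z(g)}\,d\mu(g)\leq\sum_Ke^{1/2-s\operatorname{dist}(\xi,K)^2/2}\leq C .
\end{equation}
Therefore $D\leq\min(R,\log C)\leq Cv$. Finally, $t|\log t|^j/\varphi(\log t)$ is bounded on $(0,C]\setminus\{1\}$ for $j=2,3$. Integrating against $\mu$ with $t=h$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:small}
For a scalar block with $\kappa=\E_\mu\xi^4$, as $s\to0$,
\begin{align*}
R&=(\kappa+3+o(1))s^2/8,&\E\Var(\iota\mid\xi)&=(1+o(1))s^2,\\
D&=(\kappa-1+o(1))s^2/8,&\Var(\log h)&=(\kappa-1+o(1))s^2/4.
\end{align*}
The rates of convergence depend only on $A$.
\end{lemma}

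\begin{proof}
We have $\E_{\mu\times\mu}U^2=(\kappa+3)/4$, so \eqref{eq:phi} and \eqref{eq:expand} give the formula for $R$. By Pinsker's inequality, $P$ and $\mu\times\mu$ are at total variation distance $O(s)$. By Cauchy--Schwarz, if a function has bounded second moment under both measures, then its two expectations differ by $o(1)$.

Let $\psi(\xi)=\E[g\mid\xi]$. Applying the last remark to $g\operatorname{sign}\psi(\xi)$ shows that $\E|\psi|\to0$. Since $\psi$ is bounded in $L^{24}(P)$, it tends to $0$ in $L^6(P)$. Hence
\[
\E\Var(U\mid\xi)=\E[\xi^2g^2]-\E[\xi^2\psi^2]\to1 .
\]
As $\|\iota-sU\|_2=O(s^2)$, the formula for $\E\Var(\iota\mid\xi)$ follows.

By Jensen's inequality and the nonnegativity of relative entropy, $\int\iota\,d\mu(g)\leq\log h(\xi)\leq\E[\iota\mid\xi]$. With \eqref{eq:expand}, this gives
\[
-Cs^2\leq\log h(\xi)+s(\xi^2-1)/2\leq s\,\xi\,\psi(\xi).
\]
So $s^{-1}\log h+(\xi^2-1)/2\to0$ in $L^3(P)$. It follows that $\E(\log h)^2=(\kappa-1+o(1))s^2/4$ and $\E|\log h|^3=O(s^3)$. The left inequality also shows that the negative part of $\log h$ has third moment $O(s^3)$ under $\mu$. Now \eqref{eq:phi} gives $D=\frac12\E(\log h)^2+O(s^3)$, and $\Var(\log h)=\E(\log h)^2-D^2$.
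\end{proof}

\begin{lemma}\label{lem:lower}
Every scalar block satisfies $\E\Var(\iota\mid g)\geq cv$ and $\E\Var(\iota\mid\xi)\geq cv$. If $s\leq A$, then also $\Var(\log h)\geq cv$.
\end{lemma}

\begin{proof}
Let $F$ be smooth and concave on $\mathbb{R}$, with $F''\leq-b<0$ on a set $\Gamma$. Then for all $u$ and $\rho>0$,
\begin{equation}\label{eq:sublevel}
\operatorname{Leb}\{t\in\Gamma:|F(t)-u|\leq\rho\}\leq4\sqrt{\rho/b}.
\end{equation}
Indeed, $\{|F-u|\leq\rho\}$ is a union of at most two intervals on which $F$ is monotone. If such an interval meets $\Gamma$ in measure $a$, then $F$ varies on it by at least $ba^2/2$. In particular, if a random variable has density at most $B$, then any quadratic function of it with second derivative $\pm b$ has variance at least $cb^2/B^4$. This shows that $\kappa-1=\Var_\mu(\xi^2)\geq c$.

By \eqref{eq:ztail}, we can choose $c_0>0$ so that $\Gamma=\{g:z(g)\geq c_0\}$ has measure at least $3/4$. Given $g\in\Gamma$, the density of $\xi$ is at most $A/Z(g)\leq C\sqrt{\bar s}$. Also, $\iota$ is quadratic in $\xi$ with second derivative $-s$. Hence $\Var(\iota\mid g)\geq cs^2/\bar s^2=cv$ on $\Gamma$, which proves the first claim.

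By Lemma~\ref{lem:small}, the other two claims hold for $s$ below some $s^*=s^*(A)>0$. Let $s\geq s^*$. We have $\partial^2\iota/\partial g^2=-s^2\Var(\xi\mid g)$. This is nonpositive everywhere, and it is at most $-cs$ on $\Gamma$ by the density bound just used. Since $\nu(h<1/4)\leq1/4$, the event $\mathcal E=\{g\in\Gamma,\ h(\xi)\geq1/4\}$ has probability at least $1/2$. On $\mathcal E$, the conditional density of $g$ given $\xi$ is at most $A/(Z(g)h(\xi))\leq C\sqrt s$. By \eqref{eq:sublevel},
\[
\Pr\big[\mathcal E\text{ and }|\iota-\E[\iota\mid\xi]|\leq\rho\big]\leq C\sqrt\rho .
\]
For a small constant $\rho$ this is at most $1/4$, so $\E\Var(\iota\mid\xi)\geq\rho^2/4$.

Suppose that the last claim fails. Then there are laws $\mu_j$ and values $s_j\in[s^*,A]$ with $\Var(\log h_j)\to0$. Along a subsequence, $s_j\to s$ and $\mu_j$ converges weakly to a law $\mu$ that satisfies the same assumptions. Then $Z_j\to Z$ locally uniformly. The same holds for $h_j\to h$, because the series in \eqref{eq:cubes} controls the contribution of large $g$. The functions $h_j$ are uniformly bounded, so $\int h_j(\log h_j)^e\,d\mu_j\to\int h(\log h)^e\,d\mu$ for each exponent $e\in\{1,2\}$. Thus $\Var(\log h)=0$ in the limit. As $h>0$, we get $h=1$ $\mu$-almost everywhere.

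Both marginals of $P$ are therefore $\mu$. If $P'$ is the law of $(\xi,g)$, then
\[
\KL(P\,\|\,P')=\E[\log Z(\xi)-\log Z(g)]=0,
\]
where $\log Z$ is integrable by \eqref{eq:ztail}. Hence $P=P'$, so $Z$ is constant $\mu$-almost everywhere, and thus on a set of positive Lebesgue measure. This is impossible, since $Z$ is real analytic, positive, and tends to $0$ at infinity.
\end{proof}

We return to the whole distribution. Let $s_i=\beta\lambda_i$ and $V=\sum_{i=0}^d\min(1,s_i)^2$. By Lemma~\ref{lem:upper}, $\Var(\iota)\leq CV$ and $D\leq CV$. For each $q$, the derivative of $\E[\iota\mid q]\geq0$ in $\beta$ is $\beta\Var(|x-q|^2/2\mid q)>0$. With Lemma~\ref{lem:upper}(2) and dominated convergence, this shows that $R$ increases continuously from $0$ to $\infty$.

\begin{lemma}\label{lem:logh}
We have $c\Delta\leq\Var(\log h)\leq CD$. If $\Delta>0$, then for all $u\in\mathbb{R}$ and $\rho\geq1$,
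\[
\nu(|\log h-u|\leq\rho)\leq C\rho/\sqrt\Delta .
\]
\end{lemma}

\begin{proof}
The first claim follows by summing Lemmas~\ref{lem:upper}(3) and~\ref{lem:lower} over blocks. By the same lemmas, for a scalar block with $s_i\leq A$, the third absolute central moment of $\log h_i$ is at most $C$ times its variance. These variances sum to at least $c\Delta$. Condition on all other blocks and apply the Berry--Esseen theorem.
\end{proof}

For $t\in\mathbb{R}$, the set $B(q)=\{x:\iota(q,x)\geq t\}$ is a closed ball centered at $q$, or is empty. Let
\begin{equation}\label{eq:pi}
\pi(x)=\mu\{q:x\in B(q)\}=h(x)\,\E[e^{-\iota}\mathbf 1_{\iota\geq t}\mid x]\leq e^{-t}h(x).
\end{equation}
The next lemma is the main estimate. Making the balls large enough costs a factor $\sqrt V$, and we recover that factor by conditioning on $x$.

\begin{lemma}[Enclosing balls]\label{lem:balls}
Let $0<\delta<1$ and $p=e^{-R}$. There is $V_0=V_0(A,\delta)$ such that, if $V\geq V_0$, then there are a number $t$ with $e^{-t}\leq Cp\sqrt V$ and a set $G$ satisfying the following conditions:
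\begin{description}
\item{(1)} $\mu(B(q))\geq p/\delta$ for all $q$ outside a set of measure at most $\delta$.
\item{(2)} $\pi(x)\leq Cp\,h(x)$ for all $x\in G$.
\item{(3)} $\int_{x\notin G}\pi\,d\mu\leq\delta p$.
\end{description}
If $V<V_0$, then either $R\leq C$, or (1)--(3) hold with the same $p$ and with $\iota$ and $h$ taken at some $\beta'\leq\beta$.
\end{lemma}

\begin{proof}
Given $q$, the variable $\iota=\sum_i\iota_i$ is a sum of independent terms. Let $\sigma^2(q)$ be its conditional variance, and $\gamma(q)$ the sum of the conditional third absolute central moments. Both are sums of independent functions of the blocks of $q$. By Lemma~\ref{lem:upper}(1) and Jensen's inequality, both have mean and variance at most $CV$. By Lemma~\ref{lem:lower}, $\E\sigma^2(q)\geq c(V-1)$.

Call $q$ \emph{typical} if $V/C_0\leq\sigma^2(q)\leq C_0V$ and $\gamma(q)\leq C_0V$. For $V\geq2$ and a suitable $C_0=C_0(A)$, Chebyshev's inequality shows that $q$ is typical with probability at least $1-C_0/V$. Define typical $x$ in the same way, conditioning on $x$, and let $G$ be the set of typical $x$. The same argument gives $\nu(G)\geq1-C_0/V$. Given a typical $q$ or a typical $x$, the distribution function of $\iota$ is within $C_1/\sqrt V$ of a normal one, where $C_1=C_1(A)$.

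The variable $\E[\iota\mid q]$ has mean $R$ and variance at most $CV$. So, for large $V_0$, every $q$ outside a set of measure $\delta$ is typical and satisfies $|\E[\iota\mid q]-R|\leq C\sqrt{V/\delta}$. For such $q$, the approximating normal density is at least $c_1/\sqrt V$ on $[R-\sqrt V,R]$, where $c_1=c_1(A,\delta)$. Let $w=(2C_1+1)/c_1$. Every subinterval of length $w$ then has conditional probability at least $1/\sqrt V$. Set
\[
t=R-\tfrac12\log V-w-\log(1/\delta).
\]
For large $V_0$ we have $[t,t+w]\subseteq[R-\sqrt V,R]$. Hence
\[
\mu(B(q))\geq\E[e^{-\iota}\mathbf 1_{t\leq\iota\leq t+w}\mid q]\geq e^{-t-w}/\sqrt V=p/\delta,
\]
which proves (1).

Given $x\in G$, the variable $\iota$ falls in any unit interval with probability at most $C/\sqrt V$. By \eqref{eq:pi},
\[
\pi(x)\leq h(x)\sum_{j\geq0}e^{-t-j}\,\frac{C}{\sqrt V}\leq Cp\,h(x),
\]
which proves (2). Also $\int_{x\notin G}\pi\,d\mu\leq e^{-t}C_0/V\leq Cp/\sqrt V$, which proves (3) for large $V_0$.

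Now let $V<V_0$. Then $\Var(\iota)\leq CV_0$ at every $\beta'\leq\beta$. By the inequalities of Chebyshev and Markov, there is a constant $T$ such that, at every such $\beta'$, we have $\Pr[|\iota-R(\beta')|\leq T\mid q]\geq1/2$ outside a set of measure $\delta$. If $R\leq T+\log(2/\delta)$, we are done. Otherwise choose $\beta'$ with $R(\beta')=R-T-\log(2/\delta)$, let $t=R(\beta')-T$, and let $G$ be the whole space. Then $\mu(B(q))\geq e^{-R(\beta')-T}/2=p/\delta$ outside the exceptional set, and (2) follows from \eqref{eq:pi}.
\end{proof}

\section{Poisoning $k$-NN in high dimensions}\label{sec:poison}
We now pass from $\mu$ to the sample. Recall that $R=\log(n/k)$, so $p=k/n$. Fix $\delta$, and suppose that conditions (1)--(3) of Lemma~\ref{lem:balls} hold. Call a vote $(q,x)$ \emph{good} if $x\in B(q)\cap G$. Let $\share'(S)$ be the number of good votes cast by points of $S$, divided by $kN$. Expectations are now over the data.

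\begin{lemma}\label{lem:sample}
For every Borel set $Y$, every $u\in\mathbb{R}$ and every $m\geq1$:
\begin{description}
\item{(1)} The expected fraction of votes that are not good is at most $3\delta$.
\item{(2)} $\E\,\share'(X\cap Y)\leq C\nu(Y)$.
\item{(3)} $\E\max_{|S|\leq m}\share'(S\cap\{\log h\leq u\})\leq C\sqrt{m(1+e^u)/n}$.
\item{(4)} With probability at least $1-ne^{-u}/m$, at most $m$ points of $X$ satisfy $\log h>u$.
\end{description}
\end{lemma}

\begin{proof}
For $x\in X$, let $\deg(x)$ be the number of $q\in Q\setminus\{x\}$ with $x\in B(q)$. Given $x$, it is binomial with at most $N$ trials and success probability $\pi(x)$. Thus
\begin{equation}\label{eq:first}
\frac1{kN}\,\E\sum_{x\in X\cap Y}\deg(x)\leq\frac1p\int_Y\pi\,d\mu .
\end{equation}
Applying this to $Y\cap G$ gives (2).

Spheres are $\mu$-null. So, given $q$, the measure of the ball around $q$ through its $k$-th neighbor is the $k$-th smallest of at least $n-1$ independent uniform variables. Its mean is at most $k/n=p$. If some neighbor of $q$ lies outside $B(q)$, then this ball contains $B(q)$. By Lemma~\ref{lem:balls}(1) and Markov's inequality, this happens with probability at most $2\delta$. Votes with $x\in B(q)\setminus G$ contribute at most another $\delta$, by \eqref{eq:first} and Lemma~\ref{lem:balls}(3). This proves (1).

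For (3), let $Y=G\cap\{\log h\leq u\}$. Then
\[
\frac1{(kN)^2}\,\E\sum_{x\in X\cap Y}\deg(x)^2\leq\frac n{(kN)^2}\int_Y(N\pi+N^2\pi^2)\,d\mu\leq C\Big(\frac1{kN}+\frac{e^u}n\Big).
\]
Apply Cauchy--Schwarz to $\sum_{x\in S\cap Y}\deg(x)$, then Jensen's inequality, and use $N\geq n$. Part (4) follows from $\mu(\log h>u)\leq e^{-u}$ and Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:top}
The bounds on $\E\,\best(m)$ in Theorem~\ref{thm:threshold} hold.
\end{lemma}

\begin{proof}
Assume $\eps<1$, let $\delta=\eps/10$, and suppose first that $V\geq V_0$. Let $u_\pm=D\pm T\sqrt{D+1}$. By Lemma~\ref{lem:logh} and Chebyshev's inequality, $\nu(\log h\notin(u_-,u_+))\leq C/T^2$. By parts (1), (2) and (4) of Lemma~\ref{lem:sample},
\[
\E\,\best(m)\geq1-3\delta-C/T^2-ne^{-u_-}/m .
\]
By parts (1), (2) and (3), and since $u_+\geq0$,
\[
\E\,\best(m)\leq3\delta+C/T^2+C\sqrt{me^{u_+}/n}.
\]
Choose $T$ so that $C/T^2\leq\delta$. Since $ne^{-u_\pm}=Me^{\mp T\sqrt{D+1}}$, both bounds follow.

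If $V<V_0$, then $D\leq C$. With a large enough constant, the hypothesis of part (1) forces $m\geq n$, and then $\best(m)=1$. For part (2) it suffices to show that $\E\,\best(m)\leq\eps$ for $m\leq cn$. If $R\leq C$, this follows from $\best(m)\leq m/k\leq Cm/n$. Otherwise we apply Lemma~\ref{lem:sample} at $\beta'$. There $D(\beta')\leq C$, so the upper bound above holds with a constant $u_+$.
\end{proof}

\begin{lemma}[Extra budget gains little]\label{lem:flat}
For every $\eps>0$ there is $C^*=C^*(A,\eps)$ such that, if $\Delta\geq C^*$, then for all integers $m\geq1$ and $1\leq J\leq e^{\sqrt\Delta/C^*}$,
\[
\E[\best(Jm)-\best(m)]\leq\eps .
\]
\end{lemma}

\begin{proof}
Assume $\eps<1$ and let $\delta=\eps/10$. We have $V\geq\Delta/A^2$, and $D\geq c\Delta$ by Lemma~\ref{lem:logh}. So we may assume that $V\geq V_0$ and that $D$ is large. If $m\geq ne^{-D/2}$, then $\E\,\best(m)\geq1-\eps$ by Lemma~\ref{lem:top}, and we are done.

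Otherwise let $u=\log(n/m)$ and $\rho=T+\log J$, for a constant $T\geq1$. Let $S_0$ be the set of points of $X$ with $\log h>u+\rho$. By Lemma~\ref{lem:sample}(4), $\share(S_0)\leq\best(m)$ with probability at least $1-e^{-T}$. Split any set of $Jm$ points into those in $S_0$, those with $|\log h-u|\leq\rho$, and those with $\log h<u-\rho$. Lemmas~\ref{lem:sample} and~\ref{lem:logh} give
\[
\E[\best(Jm)-\best(m)]\leq e^{-T}+3\delta+\frac{C(T+\log J)}{\sqrt\Delta}+C\sqrt{Je^{-D/2}+e^{-T}} .
\]
This is at most $\eps$ if we choose first $T$ and then $C^*$ large enough.
\end{proof}

\subsection{The hub poisoning algorithm}

\textbf{Algorithm \Alg:} The input consists of $X$ and $Q$ with their labels, and the integers $k$ and $m$.
\begin{description}
\item{\textbf{Step 1.}} Find the $k$ nearest neighbors of every $q\in Q$, and count the votes cast by every $x\in X$.
\item{\textbf{Step 2.}} Let $H$ consist of the $\min(m,n)$ points that cast the most votes, with ties broken by index. Thus $\share(H)=\best(m)$.
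\item{\textbf{Step 3.}} Give each $x\in H$ a label $\ell_0(x)\in\{-1,1\}$ that minimizes $\ell_0(x)\sum_qy(q)$, where the sum is over the votes $(q,x)$ cast by $x$. Output the set of points whose label has changed.
\end{description}
Step 1 takes time $O(dnN)$ with linear-time selection, and dominates the other steps.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By Lemma~\ref{lem:top}, only the bounds on corruption remain. Call a vote $(q,x)$ correct if the current label of $x$ equals $y(q)$. Flipping all of $H$ would leave an expected fraction of at most $1-\E\,\best(m)+\eta$ of the votes correct, and Step 3 leaves no more than that. An uncorrupted test point has more than $k/2$ correct votes, which gives (1).

For (2), a poison changes at most $kN\best(m)$ votes, and hence at most that many predictions. After the optimal poison, the expected fraction of incorrect votes is at most $\eta+\eps$, and a corrupted point has more than $k/2$ of them.
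\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Assume $m\geq1$. Let $m'=\min(m,\lceil ne^{-D/2}\rceil)$, and let $H'\subseteq H$ consist of the $m'$ points that cast the most votes. Let $S$ be an optimal $m$-poison.

We first show that flips outside $H'$ hardly matter. If $m'=m$, then $H'=H$ and $\share(S\setminus H')\leq\best(2m)-\best(m)$. If $m'<m$, then $\share(X\setminus H')=1-\best(m')$. Recall that $D\geq c\Delta$. For large $\Delta$, Lemmas~\ref{lem:flat} and~\ref{lem:top} therefore show that $S\setminus H'$ and $H\setminus H'$ each have expected share at most $\eps/(4k)$. Undoing all flips outside $H'$ thus changes the expected corruption of either poison by at most $\eps N/4$.

It remains to compare $\ell_0$ with the other labelings $\ell:H'\to\{-1,1\}$, while all remaining training labels keep their original values. Condition on the points, the training labels and $f$. Let $\hat y_\ell(q)$ be the prediction at $q$, and let
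\[
F(\ell)=\sum_{q\in Q}\frac{1-y(q)\hat y_\ell(q)}2,\qquad\bar F(\ell)=\sum_{q\in Q}\frac{1-f(q)\hat y_\ell(q)}2 .
\]
Then $F(\ell)$ is the corruption, and $\bar F(\ell)$ is its conditional mean for each fixed $\ell$. Hoeffding's inequality and a union bound over the $2^{m'}$ labelings give $\E\max_\ell|F(\ell)-\bar F(\ell)|\leq C\sqrt{m'N}$.

Define
\[
\Phi(\ell)=\sum\max\{0,\ell(x)f(q)\}=\frac12\sum\big(|f(q)|+\ell(x)f(q)\big),
\]
where both sums are over the votes $(q,x)$ with $x\in H'$. We claim that $\bar F(\ell)-\bar F(\ell_0)\leq\Phi(\ell_0)$ for every $\ell$. Fix $q$. If $\ell_0(x)f(q)\leq0$ for all neighbors $x\in H'$ of $q$, then $\ell_0$ maximizes the term of $q$ in $\bar F$, because majority is monotone. Otherwise $q$ contributes at least $|f(q)|$ to $\Phi(\ell_0)$, and at most $|f(q)|$ to the difference. This proves the claim.

Choose a labeling $\ell_1$ with $\ell_1(x)f(x)\leq0$ for all $x\in H'$. Then $\max\{0,\ell_1(x)f(q)\}\leq|f(q)-f(x)|$, so $\E\Phi(\ell_1)\leq kN\omega$. Let $e_x=\sum_q(y(q)-f(q))$, summed over the votes cast by $x$. By the choice made in Step 3,
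\[
\Phi(\ell_0)\leq\Phi(\ell_1)+\sum_{x\in H'}|e_x| .
\]
Conditionally, $e_x$ has mean zero and variance at most the number of votes cast by $x$. By Cauchy--Schwarz, $\E\sum_{x\in H'}|e_x|\leq\sqrt{m'kN}$. Altogether,
\[
\E\big[\max_\ell F(\ell)-F(\ell_0)\big]\leq kN\omega+C\sqrt{m'kN}.
\]
Since $D\leq R\leq\log n$, we have $m'\leq2Ne^{-D/2}$. So the last term is at most $\eps N/2$ once $\Delta$ is large in terms of $A$, $k$ and $\eps$.
\end{proof}

\subsection{Poisoning $k$-NN when $k$ is unknown}

\begin{proof}[Proof of Theorem~\ref{thm:allk}]
Let $\delta=\eps/3$. Start from $1$ and repeatedly apply $j\mapsto\lfloor(1+\delta)j\rfloor+1$. Let $\mathcal K$ be the set of resulting values that are at most $k_1$, and let $J=|\mathcal K|\leq C\log n$. The hypothesis forces $n$ to be large, since $c\Delta\leq D\leq\log n$. So we may assume that $J\leq m$. For each $k'\in\mathcal K$, take the $\lfloor m/J\rfloor$ points that cast the most votes in $k'$-NN, and let $H^*$ be the union of these sets.

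We have $m\leq2J\lfloor m/J\rfloor$, and the hypothesis on $\Delta$ allows us to apply Lemma~\ref{lem:flat} with the factor $2J$. Hence $\E\,\share_{k'}(H^*)\geq\E\,\best_{k'}(m)-\delta$ for every $k'\in\mathcal K$. Every $k\leq k_1$ satisfies $k'\leq k\leq(1+\delta)k'$ for some $k'\in\mathcal K$. The votes for $k'$ form a fraction $k'/k$ of the votes for $k$, so $|\share_k(S)-\share_{k'}(S)|\leq\delta$ for every $S$. The total loss is at most $3\delta$.
\end{proof}

A rule that gives nonincreasing weights to the first $k_1$ neighbors is a convex combination of these voting rules. So $H^*$ also controls a nearly maximal share of the weight for every such rule.

\subsection{Computing the exponents}

\begin{proof}[Proof of Corollary~\ref{cor:exponents}]
(1) Take $\beta=b\sqrt{L/\Lambda}$ with $b$ bounded. Then $s_i\to0$ uniformly in $i\geq1$. By Lemma~\ref{lem:upper}, block $0$ contributes $o(L)$ to both $R$ and $D$. By Lemma~\ref{lem:small},
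\[
R=b^2(\kappa+3)L/8+o(L),\qquad D=b^2(\kappa-1)L/8+o(L),\qquad\Delta=b^2L .
\]
Since $R$ is increasing, the solution of $R=L$ has $b^2=8/(\kappa+3)+o(1)$. The claim follows from $M=ke^{L-D}$.

(2) Diagonalize the covariance. For a scalar Gaussian block, put $a=s/(1+s)$ and $b=a(1-a)$. Given $g$, the variable $\xi$ has law $\mathcal N(ag,1-a)$, so its marginal law is $\mathcal N(0,1-b)$. The block contributes
\[
R_s=\tfrac12(-\log(1-a)-b),\qquad D_s=\tfrac12(-\log(1-b)-b).
\]
Both vanish at $a=0$, and
\[
\frac{dR_s}{da}=\frac12\Big(\frac a{1-a}+2a\Big)\geq\frac{3a}2,\qquad\frac{dD_s}{da}=\frac{(1-2a)\,a(1-a)}{2(1-a+a^2)}\leq\frac a2 .
\]
Hence $D\leq R/3=L/3$.

(3) In terms of $s$,
\[
2R_s=\log(1+s)-\frac s{(1+s)^2},\qquad2(R_s-D_s)=\log\frac{1+s+s^2}{1+s}.
\]
Both functions are increasing, are $O(s^2)$ near $0$, and are $O(\log s)$ near infinity. Put $\zeta=1/\alpha\in(0,2)$ and $\beta=u^\alpha$ with $u=\Theta(L)$, so that $s_i=(u/i)^\alpha$ and $\Delta=\Theta(L)$. For either function $F$, comparison of the sum with an integral gives
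\[
\sum_{i=1}^dF(s_i)=(1+o(1))\,u\,\zeta\int_0^\infty F(s)s^{-\zeta-1}ds .
\]
So $R=L$ is indeed solved by some $u=\Theta(L)$, and $\theta(\alpha)$ is the ratio of the two integrals. For $0<\zeta<1$ and $|\arg z|<\pi$, we have the standard formulas
\[
\int_0^\infty\log(1+zs)s^{-\zeta-1}ds=\frac{\pi z^\zeta}{\zeta\sin\pi\zeta},\qquad\int_0^\infty\frac{s^{-\zeta}}{(1+s)^2}\,ds=\frac{\pi\zeta}{\sin\pi\zeta}.
\]
Since $1+s+s^2=(1+e^{\mathrm i\pi/3}s)(1+e^{-\mathrm i\pi/3}s)$, the ratio is $(2\cos(\pi\zeta/3)-1)/(1-\zeta^2)$. The two integrals defining the ratio are positive and analytic in $\zeta\in(0,2)$. So the formula extends to this whole interval, with the value $\pi/\sqrt{12}$ at $\zeta=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Corollary~\ref{cor:exponents}(1) applies with $\Lambda=\tau^2$. Its proof gives $s_0=\Theta(\sqrt L/\tau)$ and $V=\Theta(L)$. By Theorems~\ref{thm:threshold} and~\ref{thm:opt} with $f=y$, it suffices to show that $\omega=2\eta\to0$.

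Fix $a>0$, and let $\mathcal F$ be the set of pairs $(q,x)$ whose signal blocks are more than $a$ apart. By Lemma~\ref{lem:upper}(2), $P(\mathcal F)\leq C/(s_0a^2)$. Apply Lemma~\ref{lem:balls} with a fixed $\delta'>0$. By Lemma~\ref{lem:sample}(1), the expected fraction of votes in $\mathcal F$ is at most
\[
3\delta'+\frac1p(\mu\times\mu)(\mathcal F\cap\{\iota\geq t\})\leq3\delta'+\frac{e^{-t}}pP(\mathcal F)\leq3\delta'+\frac{C\tau}{a^2}.
\]
Since $\tau\to0$ and $\delta'$ is arbitrary, this fraction tends to $0$. A vote outside $\mathcal F$ can have $y(x)\neq y(q)$ only if the label function is nonconstant within distance $a$ of the signal of $q$. The signal has a fixed law and the label function is continuous almost everywhere, so the probability of this event tends to $0$ with $a$. Hence $\eta\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For data with independent features, we have located the budget at which an adversary takes control of the votes of $k$-NN, and have given conditions under which relabeling the hubs is nearly optimal at every budget. Theorem~\ref{thm:opt} has two limitations: its constant depends on $k$, and it is informative only when the bias $\omega$ is small. It remains open whether either can be removed. It also remains open whether Theorem~\ref{thm:threshold} extends to dependent features, for instance to all log-concave distributions.

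\end{document}
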